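# Hypergraph Optimization Problems: Which Analytic Objective Functions Are as Easy as Linear Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pekeč explained the prevalence of linear objective functions by a list of axioms, the most restrictive of which is separability. We show that a form of separability is forced by tractability. Let the value of a $k$-element subset of $[n]$, where $n\ge 2k\ge 8$, be a symmetric real analytic function of the weights of its elements, with positive partial derivatives. Let the feasible sets be given by a linear optimization oracle. Then either every level set of the function is additively separable, and $\lceil\log_2\binom nk\rceil$ oracle calls find an exact optimum, or $\binom nk^{\Omega(1)}$ calls are needed for some weights. Now consider such objectives for sets of all sizes and nonnegative weights. If they are continuous, normalized, scale invariant and ignore zero weights, then subexponentially many calls suffice exactly for Orlicz functionals, and one call suffices exactly for power sums. Finally, objectives that fail separability of level sets for all large $k$, with effective bounds, are NP-hard to optimize over the minimum vertex covers of a bipartite graph.

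## 1 Introduction

A **hypergraph** $\mathcal H$ on $[n]=\{1,\dots,n\}$ is a nonempty collection of subsets of $[n]$, such as the tours, matchings or cuts of a graph. Given weights $\mathbf w=(w_1,\dots,w_n)$, an objective function assigns a value $f_S(\mathbf w)$ to each set $S$ and defines the problem

$$\max\{f_S(\mathbf w): S\in\mathcal H\}. \tag{1}$$

The usual choice is the linear one, $f_S(\mathbf w)=\mathbf w(S):=\sum_{i\in S}w_i$. Pekeč [13] asked why. He proved that a local, normalized, surjective and separable objective is linear in $\mathbf w$ if its optimal solutions do not depend on the unit in which weights are measured. Separability, however, already says that $f_S$ is a sum of functions of one variable, and he identified it as the axiom most open to objection. So the question remains: why should the contributions of the elements be added?

We give a computational answer. A modeler who can solve linear problems over $\mathcal H$ wants an objective for which this ability is of use. A **call** to the linear oracle consists of choosing $\mathbf c\in\mathbb R^n$ and receiving some $S\in\mathcal H$ that maximizes $\mathbf c(S)$. An algorithm knows the objective and $\mathbf w$, has unlimited computing power, and learns about $\mathcal H$ only through calls. It must output an optimal solution of (1), however the oracle breaks ties. Our upper bounds are deterministic. Our lower bounds also hold for randomized algorithms that succeed with probability $2/3$ on every instance.

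**Remark.** Reductions to the linear problem are known for particular objectives, such as ratios [10] and sums of the largest weights [14], and for convex objectives when the polytope of $\mathcal H$ has few edge directions [11]. Lee, Onn and Weismantel [7, 8] proved exponential lower bounds on the number of calls for specially chosen objectives. Particular low-rank nonlinear objectives are NP-hard over polyhedra [9, 12]. General symmetric norms have been studied from the viewpoint of approximation [3]. We know of no earlier result that decides, for every function in a general class, whether exact optimization reduces to the linear problem. (For the measurement-theoretic background of [13], see [15].)

Let the weights range over an open interval $I$. We consider the following properties.

**Anonymity (A).** The value of a set depends only on the weights of its elements, and not on their names. That is, $f_S(\mathbf w)=F_k((w_i)_{i\in S})$ for $|S|=k$, where $F_k$ is a symmetric function. We write $F$ for $F_k$ when $k$ is fixed.

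**Regularity (R).** The function $F$ is real analytic on $I^k$, and all its partial derivatives $\partial_iF$ are positive.

**Level Separability (LS).** For every $t\in F(I^k)$ there is a function $\varphi_t:I\to[-\infty,\infty]$, not taking both infinite values, such that

$$\operatorname{sgn}(F(\mathbf x)-t)=\operatorname{sgn}\sum_{i=1}^k\varphi_t(x_i)\qquad\text{for all }\mathbf x\in I^k. \tag{2}$$

Property **(LS)** says that reaching a given target is a linear condition on $S$, once the weights have been rescaled in a way that may depend on the target. In economics this is called implicit additivity [5].

Our main result is a dichotomy. The number of calls is either at most the logarithm of the number of candidate solutions, or at least a fixed power of that number.

**Theorem 1** *Let $k\ge4$, $n\ge2k$ and $N=\binom nk$. Consider problem (1) on $k$-uniform hypergraphs, with an objective satisfying **(A)** and **(R)**.*

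*(a) If **(LS)** holds, then $\lceil\log_2N\rceil$ calls suffice for every $\mathbf w\in I^n$.*

*(b) If **(LS)** fails, then for some $\mathbf w\in I^n$ at least $\frac12N^{1/5600}$ calls are needed.*

The two cases can be told apart by differentiation. For distinct indices $i,j,l,r$, define the **interaction**

$$\kappa(i,j;l,r)=h_{il}-h_{ir}-h_{jl}+h_{jr},\qquad\text{where } h_{ij}=\frac{\partial_i\partial_jF}{\partial_iF\,\partial_jF}. \tag{3}$$

We will see that, under the hypotheses of Theorem 1, **(LS)** holds exactly when $\kappa(1,2;3,4)$ vanishes identically.

Next we allow sets of all sizes and weights in $[0,\infty)$, with $f_\emptyset=0$. Of the following properties, the first two come from [13].

**Invariance under Linear Scaling (ILS).** For every $\lambda>0$, we have $f_S(\mathbf w)\ge f_T(\mathbf w)$ if and only if $f_S(\lambda\mathbf w)\ge f_T(\lambda\mathbf w)$.

**Normality (N).** $F_1(x)=x$.

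**Neutrality of Zero (Z).** Each $F_k$ is continuous on $[0,\infty)^k$, and $F_{k+1}(\mathbf x,0)=F_k(\mathbf x)$.

**Theorem 2** *Let an objective on nonnegative weights satisfy **(A)**, **(ILS)**, **(N)** and **(Z)**, and let every $F_k$ satisfy **(R)** with $I=(0,\infty)$. The following are equivalent.*

*(i) $2^{o(n)}$ calls suffice for all hypergraphs on $[n]$ and all weights.*

*(ii) $n$ calls suffice for all $n$, all hypergraphs on $[n]$ and all weights.*

*(iii) There is an increasing homeomorphism $\varphi$ of $[0,1]$, analytic with $\varphi'>0$ on $(0,1)$, such that*

$$\sum_{i\in S}\varphi\Big(\frac{w_i}{f_S(\mathbf w)}\Big)=1\qquad\text{whenever }\mathbf w(S)>0. \tag{4}$$

*Moreover, a deterministic algorithm with a single call exists for all $n$ if and only if $f_S(\mathbf w)=(\sum_{i\in S}w_i^p)^{1/p}$ for some $p>0$.*

We call the objective determined by (4) an **Orlicz functional**. For convex $\varphi$ it is the Luxemburg norm of an Orlicz space. As an illustration, consider

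$$\tfrac14\Big(\|\mathbf x\|_1+\sqrt{\|\mathbf x\|_1^2+8\|\mathbf x\|_2^2}\Big)\qquad\text{and}\qquad\tfrac12\big(\|\mathbf x\|_1+\|\mathbf x\|_2\big). \tag{5}$$

The first is the Orlicz functional of $\varphi(u)=(u+u^2)/2$, so $n$ calls suffice. For the second, take $\mathbf x=(1,2,1,2,\dots)$ and $\rho=\|\mathbf x\|_2$. Then $\kappa(1,2;3,4)=-2\rho/((\rho+1)(\rho+2))^2\ne0$, so exponentially many calls are needed.

The hardness persists for explicitly given hypergraphs. We show this for the minimum vertex covers of a bipartite graph, over which linear optimization is a minimum cut problem. To control the bit length of the weights, we need the failure of **(LS)** to be quantitative.

**Effective Nonseparability (E).** There is a polynomial $\pi$ with the following property. For every large $k$ divisible by 4, one can compute in time polynomial in $k$ a rational point $\mathbf x$ such that, with $\Lambda=2^{\pi(k)}$:

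- the cube of radius $1/\Lambda$ about $\mathbf x$ lies in $I^k$, and the derivatives of $F_k$ of orders 1, 2 and 3 have absolute value at most $\Lambda$ on it;
- all $\partial_iF_k$ and all $|\kappa(4j-3,4j-2;4j-1,4j)|$ are at least $1/\Lambda$ at $\mathbf x$;
- the first and second derivatives at $\mathbf x$ can be computed to $b$ bits in time polynomial in $k$ and $b$.

The computation above shows that the second function in (5) has this property.

**Theorem 3** *Let an objective satisfy **(A)** and **(R)**, and suppose that **(LS)** fails for all large $k$. There is a polynomial-time map taking a graph $G$ on $m$ vertices to a bipartite graph $B(G)$ on $4m^2+4m$ vertices, and for every large $m$ there is a rational weight vector $\mathbf w^{(m)}$, independent of $G$, with the following property. A maximum independent set of $G$ can be read off from any optimal solution of (1) over the minimum vertex covers of $B(G)$ with weights $\mathbf w^{(m)}$.*

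*If **(E)** holds, then $\mathbf w^{(m)}$ can be computed in time polynomial in $m$, so this problem is NP-hard with weights written in binary.*

Theorems 1 and 3 also hold for minimization, as one sees by passing to $-F(-\mathbf x)$.

## 2 Proofs of the Theorems

We begin with a differential criterion for **(LS)**. Criteria of this kind belong to the theory of implicit separability in economics (see [1, 5]). We include a proof because we need a global statement.

**Proposition 4** *Let $k\ge4$, and let $F$ be a $C^2$ function with positive partial derivatives on an open box $I_1\times\dots\times I_k$. Suppose that all interactions vanish on the nonempty level set $L=\{F=t\}$. Then the projection $J_i$ of $L$ to the $i$-th axis is an open interval, and there are functions $\varphi_i:I_i\to[-\infty,\infty]$, finite and $C^1$ with positive derivative on $J_i$, such that*

$$\operatorname{sgn}(F(\mathbf x)-t)=\operatorname{sgn}\sum_i\varphi_i(x_i) \tag{6}$$

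*throughout the box. No such sum contains both $+\infty$ and $-\infty$. If $F$ is symmetric, the $\varphi_i$ can be taken equal.*

**Proof:** First, every nonempty level set of a continuous function that increases strictly in each variable on an open box is connected. Indeed, after increasing changes of the variables, the box is $\mathbb R^d$. Comparison with one point of the level set shows that each line $\mathbf x+s(1,\dots,1)$ meets it at exactly one parameter $s(\mathbf x)$. Monotonicity gives $|s(\mathbf x)-s(\mathbf x')|\le\|\mathbf x-\mathbf x'\|_\infty$, so the level set is a continuous image of $\mathbb R^d$.

Hence $L$ is connected, and so are its slices obtained by fixing one or two variables. Any $k-1$ of the variables are local coordinates on $L$. In particular, $J_i$ is an open interval.

Put $\rho_{ij}=\log\partial_iF-\log\partial_jF$. The vector fields $(\partial_lF)^{-1}\partial_l-(\partial_rF)^{-1}\partial_r$ with $l,r\notin\{i,j\}$ span the tangent spaces of the slices on which $x_i$ and $x_j$ are fixed. The derivative of $\rho_{ij}$ along such a field is $\kappa(i,j;l,r)=0$. So on $L$ we may regard $\rho_{ij}$ as a $C^1$ function of $(x_i,x_j)$ alone.

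For distinct $i,j,l$ we have $\rho_{ij}-\rho_{il}=\rho_{lj}$, and $x_i,x_j,x_l$ are part of a local coordinate system on $L$. Therefore $\theta_i:=\partial\rho_{ij}/\partial x_i$ does not depend on the choice of $j$. Locally $\theta_i$ is a function of $(x_i,x_j)$ and also of $(x_i,x_l)$, hence of $x_i$ alone. The slices with fixed $x_i$ are connected, so $\theta_i=g_i'(x_i)$ on all of $L$ for some $C^1$ function $g_i$ on $J_i$.

Since $\rho_{ji}=-\rho_{ij}$, the function $\rho_{i1}-g_i(x_i)+g_1(x_1)$ has zero differential on $L$. By adding constants to $g_2,\dots,g_k$ we make it vanish for every $i$. Choose $\varphi_i$ with $\varphi_i'=e^{g_i}$. On $L$ the gradient of $\sum_i\varphi_i(x_i)$ is proportional to that of $F$. So this sum is constant on $L$, and we may take the constant to be zero. If $F$ is symmetric, then so is $L$, and we may replace each $\varphi_i$ by $\frac1k\sum_j\varphi_j$.

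Fix $\mathbf y\in L$, and let $\mathbf x\in\prod J_i$ satisfy $F(\mathbf x)>t$. The segment from the coordinatewise minimum of $\mathbf x$ and $\mathbf y$ to $\mathbf x$ contains a point $\mathbf x'\in L$, with $\mathbf x'\le\mathbf x$ and $\mathbf x'\neq\mathbf x$. Thus $\sum\varphi_i(x_i)>0$. The case $F(\mathbf x)<t$ is analogous.

Finally, set $\varphi_i=+\infty$ to the right of $J_i$ and $\varphi_i=-\infty$ to its left. If $a$ lies to the right of $J_i$, then $F-t$ has no zero on the connected set $\{x_i=a\}$. It is positive at the point obtained from $\mathbf y$ by raising $y_i$ to $a$, so it is positive on the whole set. Likewise it is negative there if $a$ lies to the left of $J_i$. This completes (6) and shows that opposite infinities cannot occur together. ▮

The proofs are organized as follows. Lemma 5 gives the upper bounds, and Lemma 6 describes a pattern of values that defeats the oracle. Lemma 7 shows that an objective with nonzero interactions imitates a quadratic function with an arbitrary linear part. Lemmas 8 and 9 use this freedom to produce the pattern on an exponential scale.

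The first lemma is the usual search on the objective value, as used for ratio objectives [10].

**Lemma 5** *Suppose $\mathcal H$ is contained in a known family on which $f_S(\mathbf w)$ takes at most $N$ values, $N\ge2$. Suppose that for each of these values $t$, except possibly the smallest, there are $\mathbf c$ and $\theta$ such that $f_S(\mathbf w)\ge t\Leftrightarrow\mathbf c(S)\ge\theta$ on that family. Then $\lceil\log_2N\rceil$ calls suffice.*

**Proof:** The call $\mathbf c$ returns a set of value at least $t$ if $\mathcal H$ has one. Use binary search on the values, making at least one call, and output the best set returned. ▮

For the lower bounds we use the ground set $[k]\times[q]$, and call $\{i\}\times[q]$ the $i$-th **slot**. A **transversal** $\sigma\in[q]^k$ picks the element $(i,\sigma_i)$ from each slot. Its value is $f_\sigma(\mathbf w)=F(w_{1\sigma_1},\dots,w_{k\sigma_k})$, which makes sense even if $F$ is not symmetric. The next lemma is a form of the exchange argument in [7].

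**Lemma 6** *Split the slots into two parts. Let $U_1,\dots,U_K$ be transversals of the first part and $V_1,\dots,V_K$ transversals of the second, where $K\ge2$. Put $S_{\alpha\beta}=U_\alpha\cup V_\beta$. If*

$$\min_\alpha f_{S_{\alpha\alpha}}(\mathbf w)>\max_{\alpha\ne\beta}f_{S_{\alpha\beta}}(\mathbf w), \tag{7}$$

*then at least $K/2$ calls are needed on hypergraphs of transversals.*

**Proof:** Let $\mathcal H_0=\{S_{\alpha\beta}:\alpha\ne\beta\}$ and $\mathcal H_\alpha=\mathcal H_0\cup\{S_{\alpha\alpha}\}$. By (7), the sets $S_{\alpha\alpha}$ are distinct and lie outside $\mathcal H_0$, and $S_{\alpha\alpha}$ is the only optimum of $\mathcal H_\alpha$. Say that $\mathbf c$ *exposes* $\alpha$ if $\mathbf c(S_{\alpha\alpha})>\mathbf c(S)$ for all $S\in\mathcal H_0$. Since

$$\mathbf c(S_{\alpha\alpha})+\mathbf c(S_{\beta\beta})=\mathbf c(S_{\alpha\beta})+\mathbf c(S_{\beta\alpha}),$$

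a call exposes at most one index. Fix an oracle for $\mathcal H_0$, and let the oracle for $\mathcal H_\alpha$ give the same answer to every call that does not expose $\alpha$.

Run an algorithm with at most $T$ calls on $\mathcal H_0$. With the same random bits, it can succeed on $\mathcal H_\alpha$ only if this run exposes $\alpha$ or outputs $S_{\alpha\alpha}$. Such an output is an error on $\mathcal H_0$. Summing over $\alpha$ and taking expectations gives $2K/3\le T+1/3$, so $T\ge K/2$. ▮

**Lemma 7** *Let $F$ be $C^2$ near $\mathbf x$, with positive partial derivatives. Let $(i_p,j_p)$, $p\in[P]$, be disjoint pairs of slots, and for $p\neq r$ let $C_{pr}$ be the value of $\kappa(i_p,j_p;i_r,j_r)$ at $\mathbf x$. Call $\sigma$ **tied** if $\sigma_{i_p}=\sigma_{j_p}$ for all $p$. Given arbitrary functions $\xi_p,b_i:[q]\to\mathbb R$, put*

$$\Phi(\sigma)=\sum_{p<r}C_{pr}\,\xi_p(\sigma_{i_p})\,\xi_r(\sigma_{i_r})+\sum_{i=1}^kb_i(\sigma_i). \tag{8}$$

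*Then there are weights $\mathbf w^\varepsilon$ such that, for every tied $\sigma$,*

$$f_\sigma(\mathbf w^\varepsilon)=F(\mathbf x)+\varepsilon^2\Phi(\sigma)+o(\varepsilon^2)\qquad(\varepsilon\to0). \tag{9}$$

**Proof:** Let $a_{i_p}=\xi_p$ and $a_{j_p}=-\xi_p$, and let $a_i=0$ on the other slots. Put $\tau_p=h_{i_pi_p}-2h_{i_pj_p}+h_{j_pj_p}$. Let $\tilde b_{i_p}=b_{i_p}-\frac12\tau_p\xi_p^2$, and let $\tilde b_i=b_i$ otherwise. Define

$$w^\varepsilon_{is}=x_i+\frac{\varepsilon a_i(s)+\varepsilon^2\tilde b_i(s)}{\partial_iF(\mathbf x)}. \tag{10}$$

In the Taylor expansion of $f_\sigma(\mathbf w^\varepsilon)$, the coefficient of $\varepsilon$ is $\sum_ia_i(\sigma_i)=0$. With the arguments suppressed, the coefficient of $\varepsilon^2$ is

$$\sum_i\tilde b_i+\tfrac12\sum_{i,j}h_{ij}a_ia_j=\sum_i\tilde b_i+\tfrac12\sum_p\tau_p\xi_p^2+\sum_{p<r}C_{pr}\xi_p\xi_r=\Phi(\sigma).$$

▮

We have no control over the rank of $C$, its signs, or the relative sizes of its entries. The sizes can be repaired by a scaling known from numerical linear algebra [4]. It rests on **Egerváry's theorem** (see [16, Chapter 17]): if a bipartite graph with real edge weights $\omega_{pr}$ has a perfect matching, then there are numbers $a_p,a'_r$ with $a_p+a'_r\ge\omega_{pr}$ on every edge, and with equality on the edges of some perfect matching.

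**Lemma 8** *Let $C$ be a symmetric $2\nu\times2\nu$ matrix with zero diagonal and with $C_{2j-1,2j}\ne0$ for all $j$. There are $d_p>0$ such that $|d_pd_rC_{pr}|\le1$ for all $p,r$, with equality on at least $2\nu/3$ disjoint pairs $\{p,r\}$.*

**Proof:** Apply Egerváry's theorem to $\omega_{pr}=\log|C_{pr}|$ on the nonzero entries. The resulting matching is a permutation $\pi$ without fixed points. Put $d_p=\exp(-(a_p+a'_p)/2)$. Averaging the inequalities for $(p,r)$ and $(r,p)$ gives $|d_pd_rC_{pr}|\le1$. The product of the numbers $|d_pd_{\pi(p)}C_{p\pi(p)}|$ is 1, so each of them equals 1. A cycle of $\pi$ of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint pairs $\{p,\pi(p)\}$. ▮

Let $\nu(\mathbf x)$ be the largest number of pairwise disjoint quadruples of indices whose interactions are nonzero at $\mathbf x$. The next lemma is the main step. It needs neither symmetry nor analyticity.

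**Lemma 9** *Let $F$ be $C^2$ near $\mathbf x$, with positive partial derivatives, and let $\nu=\nu(\mathbf x)\ge1$ and $q\ge2$. For some weights on $[k]\times[q]$, at least $\frac12q^{\nu/200}$ calls are needed on hypergraphs of transversals.*

**Proof:** By Lemmas 6 and 7, it is enough to obtain (7) for a function $\Phi$ of the form (8), with tied transversals and with $K\ge q^{\nu/200}$. Split the $\nu$ quadruples into $2\nu$ pairs of slots. Their interaction matrix $C$, with zero diagonal, is as in Lemma 8.

If $\nu\le200$, use only the first two pairs. Take $\xi_1(s)=s$, $\xi_2(s)=2s/C_{12}$ and $b_{i_1}(s)=b_{i_2}(s)=-s^2$, with all other $b_i=0$. When the first pair picks $\alpha$ and the second picks $\beta$, we get $\Phi=-(\alpha-\beta)^2$. So $K=q$ is possible.

Now let $\nu>200$ and $m=\lfloor\nu/2\rfloor\ge100$. By Lemma 8 we can keep $2m$ of the pairs of slots and number them so that $D_{pr}=d_pd_rC_{pr}$ satisfies

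$$|D_{pr}|\le1\quad(p,r\in[2m]),\qquad|D_{p,m+p}|=1\quad(p\in[m]).$$

At least $4m$ spare slots remain, since $k\ge4\nu\ge8m$. The first part consists of the pairs $1,\dots,m$ and $2m$ spare slots. All other slots form the second part. Put

$$M=\lfloor q^{m/10}/2\rfloor,\qquad\gamma=q^{-4m/5}.$$

*Step 1: a matrix whose second differences are all large.* Choose words $u_1,\dots,u_M,v_1,\dots,v_M\in[q]^m$ and numbers $\zeta_p(s)\in[0,1]$, for $p\in[2m]$ and $s\in[q]$, all independently and uniformly. Put $\xi_p=d_p\zeta_p$. Suppose the first $m$ pairs pick elements according to $u_\alpha$, and the last $m$ pairs according to $v_\beta$. Then the quadratic part of (8) has the form $Q(\alpha)+W(\alpha,\beta)+Q'(\beta)$, where

$$W(\alpha,\beta)=\sum_{p,r\in[m]}D_{p,m+r}\,\zeta_p(u_{\alpha p})\,\zeta_{m+r}(v_{\beta r}),\qquad|W|\le m^2,\quad|Q|,|Q'|\le m^2/2.$$

We claim that, with positive probability,

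$$|W(\alpha,\beta)-W(\alpha,\beta')-W(\alpha',\beta)+W(\alpha',\beta')|\ge\gamma\qquad\text{for all }\alpha\ne\alpha',\ \beta\ne\beta'. \tag{11}$$

Fix the four indices. The probability that no $p$ has both $u_{\alpha p}\ne u_{\alpha'p}$ and $v_{\beta p}\ne v_{\beta'p}$ is $((2q-1)/q^2)^m\le q^{-2m/5}$. (Check $q=2,3$ directly, and use $2/q\le q^{-1/2}$ for $q\geq4$.)

If there is such a $p$, condition on the words and on all the numbers except $X=\zeta_p(u_{\alpha p})$ and $Y=\zeta_{m+p}(v_{\beta p})$. The second difference in (11) becomes $(\pm Y+c_1)X+c_2Y+c_3$, with constants $c_1,c_2,c_3$. The coefficient of $X$ has absolute value below $\sqrt\gamma$ with probability at most $2\sqrt\gamma$. For every other value of $Y$, the whole expression has absolute value below $\gamma$ with probability at most $2\sqrt\gamma$.

So (11) fails with probability at most $M^4\cdot5q^{-2m/5}\le5/16$. Fix a choice for which it holds.

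*Step 2: isolating a diagonal.* Apply Egerváry's theorem to $W$. After renumbering the words $v_\beta$, we have numbers $a_\alpha,a'_\beta$ with

$$\ell(\alpha,\beta):=a_\alpha+a'_\beta-W(\alpha,\beta)\ge0,\qquad\ell(\alpha,\alpha)=0.$$

It follows that $a_\alpha-a_{\alpha'}\le W(\alpha,\alpha)-W(\alpha',\alpha)\le2m^2$. The same bound holds for differences of the $a'_\beta$.

Call an entry *tight* if $\ell(\alpha,\beta)<\gamma/2$. By (11), no $2\times2$ submatrix has four tight entries. We count as in [6]. Let $d\ge1$ be the average number of tight entries in a column. Two rows share at most one tight column, so convexity gives $Md(d-1)\le M(M-1)$. Hence $d-1\le\sqrt M$, and there are at most $M^{3/2}$ tight entries off the diagonal.

By Turán's theorem, a graph with $M$ vertices and average degree at most $2\sqrt M$ has an independent set of size at least $M/(2\sqrt M+1)$. So there is a set $A\subseteq[M]$ with $|A|\ge\sqrt M/3$ such that

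$$\ell(\alpha,\beta)\ge\gamma/2\qquad\text{for all distinct }\alpha,\beta\in A. \tag{12}$$

*Step 3: writing corrections into the spare slots.* The numbers $-a_\alpha-Q(\alpha)$ lie in an interval $[c_0,c_0+3m^2]$. Put $\delta=3m^2q^{-2m}$. On the $j$-th spare slot of the first part, $j=0,\dots,2m-1$, take $b(s)=c_0/(2m)+(s-1)q^j\delta$. These slots act as digits in base $q$, and their total can be made any of $c_0,c_0+\delta,\dots,c_0+(q^{2m}-1)\delta$.

Let $U_\alpha$ follow $u_\alpha$ on the first $m$ pairs, and let it pick digits whose total is within $\delta$ of $-a_\alpha-Q(\alpha)$. Define $V_\beta$ in the same way from $v_\beta$ and $-a'_\beta-Q'(\beta)$, using $2m$ spare slots of the second part and picking fixed elements in the unused slots. On all slots other than the digits, take $b_i=0$. Then

$$|\Phi(U_\alpha\cup V_\beta)+\ell(\alpha,\beta)|\le2\delta<\gamma/4,$$

because $24m^2<2^{6m/5}$. By (12), for $\alpha,\beta\in A$ the value of $\Phi$ is greater than $-\gamma/4$ if $\alpha=\beta$, and less than $-\gamma/4$ otherwise. This is (7), with

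$$K=|A|\ge q^{m/20}/6\ge q^{m/20-3}\ge q^{(2m+1)/200}\ge q^{\nu/200}.$$

▮

**Proof of Theorem 1:** Suppose **(LS)** holds. Given $t$, put $c_i=\varphi_t(w_i)$, replacing infinite values by sufficiently large finite numbers of the same sign. By (2), a $k$-set satisfies $f_S(\mathbf w)\ge t$ if and only if $\mathbf c(S)\ge0$. Lemma 5 gives (a).

Suppose **(LS)** fails. By Proposition 4, some interaction is not identically zero. By symmetry, none of them is. A product of nonzero analytic functions on $I^k$ is nonzero, so some $\mathbf x$ has $\nu(\mathbf x)=\lfloor k/4\rfloor\ge k/7$. Put $q=\lfloor n/k\rfloor\ge2$ and identify $[k]\times[q]$ with a subset of $[n]$. By Lemma 9, at least $\frac12q^{k/1400}$ calls are needed. Since $N\le(e(q+1))^k\le q^{4k}$, this gives (b). ▮

The proof of (b) used only that some interaction is not identically zero. For large $n$ the conclusions of (a) and (b) are incompatible, so **(LS)** forces all interactions to vanish. This justifies the criterion stated after (3).

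**Proof of Theorem 2:** Clearly (ii) implies (i). Assume (iii). For $t>0$, let $c_i=\varphi(w_i/t)$ if $w_i\le t$, and let $c_i=2$ otherwise. Then $f_S(\mathbf w)\ge t$ if and only if $\mathbf c(S)\ge1$. Lemma 5 with $N=2^n$ gives (ii).

Assume (i). By **(R)**, **(Z)** and **(N)**, each $F_k$ is nondecreasing and $F_k(\mathbf x)\ge\max_ix_i$. This inequality is strict if at least two coordinates are positive. Applying **(ILS)** to a set with weights $\mathbf x$ and a disjoint singleton of weight $F_k(\mathbf x)$, as in [13], we get $F_k(\lambda\mathbf x)=\lambda F_k(\mathbf x)$.

The proof of Theorem 1(b) with $n=2k$ shows that all interactions of $F_k$ vanish when $k$ is large. Fix such a $k\ge4$ and apply Proposition 4 with $t=1$. The projection of the level set is $(0,1)$, because for $a<1$ the value $F_k(a,s,\dots,s)$ runs from $a$ to more than 1 as $s$ runs over $[0,1]$. We obtain a $C^1$ function $\chi$ on $(0,1)$, with $\chi'>0$, such that $F_k(\mathbf x)-1$ has the sign of $\sum\chi(x_i)$.

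There is a point $\mathbf y\in(0,1)^{k-1}$ with $F_{k-1}(\mathbf y)>1$. Then $F_k(\mathbf y,s)>1$ for all $s$, so $\chi$ is bounded below and $\chi_0=\chi(0+)$ is finite. Also $\chi_0<0$, since $F_k<1$ near the origin. Put $\psi_k=(\chi-\chi_0)/(-k\chi_0)$ and $\psi_k(0)=0$. Then

$$\operatorname{sgn}(F_k(\mathbf x)-1)=\operatorname{sgn}\Big(\sum_i\psi_k(x_i)-1\Big) \tag{13}$$

on $(0,1)^k$. This extends to $[0,1)^k$. Indeed, by continuity the two quantities never have strictly opposite signs there. Both increase strictly along rays from the origin, so if only one of them vanished at $\mathbf x$, a slight rescaling of $\mathbf x$ would produce opposite signs.

By (13), $\psi_k<1$ on $[0,1)$. For $b\in(0,1)$ we have $F_2(a,b)>1$ when $a$ is near 1, and hence $\psi_k(1-)+\psi_k(b)\ge1$. Letting $b\to0$, we see that $\psi_k$ extends to an increasing homeomorphism of $[0,1]$.

For two large indices $k,k'$, let $g=\psi_{k'}\circ\psi_k^{-1}$. If $a,b>0$ and $a+b<1$, then (13) and **(Z)** give

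$$g(a)+g(b)+g(1-a-b)=1=g(a+b)+g(1-a-b).$$

Thus $g$ is additive and continuous, with $g(1)=1$, so it is the identity. Hence a single function $\varphi$ satisfies (13) for all large $k$, and by **(Z)** for all $k$. Homogeneity now gives (4). (If only one weight in $S$ is positive, (4) reads $\varphi(1)=1$.)

On $\{F_3=1\}$ we have $\varphi'(x_1)=\varphi'(x_2)\,\partial_1F_3/\partial_2F_3$. Fixing $x_2$ and solving locally for $x_3$ as an analytic function of $x_1$ shows that $\varphi$ is analytic on $(0,1)$. This proves (iii).

It remains to treat a single call. For a power sum, the call $c_i=w_i^p$ solves (1). Conversely, suppose that one call $\mathbf c$, depending on $\mathbf w$, always suffices. Then (iii) holds. The algorithm must output the set it receives, since this may be the only member of $\mathcal H$. Taking $\mathcal H=\{S,T\}$, we see that $f_S(\mathbf w)<f_T(\mathbf w)$ implies $\mathbf c(S)<\mathbf c(T)$.

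On a ground set of six elements, this rules out having both

$$F_3(x_1,x_2,z)<F_3(y_1,y_2,z)\qquad\text{and}\qquad F_3(x_1,x_2,z')>F_3(y_1,y_2,z').$$

Hence $\partial_1F_3/\partial_2F_3$ does not depend on the third variable, since otherwise a suitable small displacement of $(x_1,x_2)$ would give both inequalities. By (4), this ratio equals $\varphi'(x_1/t)/\varphi'(x_2/t)$ with $t=F_3(\mathbf x)$. Differentiating in $t$ at $t=1$ shows that $u\varphi''(u)/\varphi'(u)$ takes the same value at $a$ and $b$ whenever $a,b>0$ and $\varphi(a)+\varphi(b)<1$. Any two points of $(0,1)$ can be paired in this way with a common small $b$, so that function is constant. With $\varphi(0)=0$ and $\varphi(1)=1$, we get $\varphi(u)=u^p$ for some $p>0$. ▮

**Proof of Theorem 3:** We combine Lemma 7 with product variables and geometrically separated coefficients. These two devices were used for specific objectives in [9, 12].

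Let $G$ have vertex set $[m]$, and let $k=2m^2+2m$. We use two elements per slot, so that transversals are vectors $\sigma\in\{0,1\}^k$. The first $4m$ slots form the pairs $(2p-1,2p)$, $p\in[2m]$. Put $j(p)=\lceil p/2\rceil$, and let $p'$ be the other index with $j(p')=j(p)$. The remaining $2m^2-2m$ slots carry variables $y_{pr}$, one for each $(p,r)$ with $j(p)<j(r)$. We impose the following constraints.

- $\sigma_{2p-1}=\sigma_{2p}$ for each $p$. We call the common value $z_p$.
- $y_{pr}\le z_p$ and $y_{pr}\le z_r$.
- $z_{2j-1}\le z_{2l}$ for each edge $\{j,l\}$ of $G$ with $j<l$.

All of these are expressed by inequalities of the form $\sigma_i\le\sigma_{i'}$. The graph $B(G)$ has vertex set $[k]\times\{0,1\}$. It joins $(i,0)$ to $(i,1)$ for every $i$, and it joins $(i,0)$ to $(i',1)$ for every such inequality. A vertex cover must meet every slot, and a transversal is a cover exactly when it satisfies the constraints. Since $\sigma=0$ does, the minimum covers are precisely the solutions of the constraints.

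As in the proof of Theorem 1, for large $m$ there is a point $\mathbf x$ at which $C_{2j-1,2j}\ne0$ for all $j\in[m]$. For $0<\eta<1$, put $\xi_p(z)=\delta_pz$, where

$$\delta_{2j-1}=\eta^j,\qquad\delta_{2j}=-2\eta^j/C_{2j-1,2j}.$$

The quadratic coefficients $c_{pr}=C_{pr}\delta_p\delta_r$ satisfy $c_{2j-1,2j}=-2\eta^{2j}$ and $|c_{pr}|\le\Gamma\eta^{j(p)+j(r)}$, with $\Gamma\ge1$ independent of $\eta$. Fix $\eta=1/(8m\Gamma)$ and $\mu=\eta^{2m}/(4m)$.

Write $e_j=z_{2j-1}+z_{2j}-1$ and $c^\pm=\max(\pm c,0)$. Below, $\sum_{p,r}$ runs over the indices with $j(p)<j(r)$. As the linear part of (8), take

$$\sum_j\eta^{2j}e_j+\sum_{p,r}\big[c^-_{pr}y_{pr}+c^+_{pr}(y_{p'r}-z_r)\big]+\mu\sum_jz_{2j-1}.$$

Using $e_j^2=2z_{2j-1}z_{2j}-e_j$ and $z_p-1=e_{j(p)}-z_{p'}$, we obtain

$$\begin{aligned}\Phi={}&-\sum_j\eta^{2j}e_j^2+\sum_{p,r}c^+_{pr}z_re_{j(p)}\\&-\sum_{p,r}\big[c^-_{pr}(z_pz_r-y_{pr})+c^+_{pr}(z_{p'}z_r-y_{p'r})\big]+\mu\sum_jz_{2j-1}.\end{aligned}$$

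On minimum covers the square brackets are nonnegative. The terms of the second sum with $j(p)=j$ contribute at most $4m\Gamma\eta^{2j+1}|e_j|=\frac12\eta^{2j}e_j^2$. So if some $e_j\ne0$, then $\Phi\le-\frac12\eta^{2m}+m\mu<0$.

If all $e_j=0$, the edge constraints say that $Z=\{j:z_{2j-1}=1\}$ is independent in $G$, and $\Phi\le\mu|Z|$. Every independent set arises in this way with equality, by taking $y_{pr}=z_pz_r$. Let $\alpha(G)$ be the independence number. Then the maximum of $\Phi$ is $\mu\alpha(G)$, and every minimum cover with $\Phi>\mu(\alpha(G)-1)$ yields a maximum independent set $Z$.

Choose $\varepsilon$ so that the error in (9) is below $\mu\varepsilon^2/4$ for all tied transversals. Round the weights to rationals, keeping the error below $\mu\varepsilon^2/3$. This defines $\mathbf w^{(m)}$ without reference to the edges of $G$. An optimal solution of (1) has $\Phi\ge\mu\alpha(G)-2\mu/3$, which proves the first assertion.

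Under **(E)**, use the point $\mathbf x$ that it provides; note that 4 divides $k$. Then $|h_{ij}|\le\Lambda^3$ and $|C_{pr}|\le4\Lambda^3$, so we may take $\Gamma=16\Lambda^5$. Thus $1/\mu$ and all coefficients in (10) are at most $2^{\operatorname{poly}(k)}$ in absolute value. As long as the weights stay in the cube given by **(E)**, Taylor's theorem bounds the error in (9) by $2^{\operatorname{poly}(k)}\varepsilon^3$. So we can take $\varepsilon=2^{-\operatorname{poly}(k)}$, and it suffices to compute (10) to within $\mu\varepsilon^2/(12k\Lambda)$. The weights are explicit expressions in the first and second derivatives at $\mathbf x$, with denominators of absolute value at least $2^{-\operatorname{poly}(k)}$. They can therefore be computed to this accuracy in polynomial time. ▮

## 3 Discussion

For anonymous, regular objectives, Theorem 1 gives a reason for adding weights. If a linear solver is to yield an efficient exact method on all hypergraphs, then each level of the objective must be described by a sum. Theorem 2 shows how far this reason goes. It leaves room for all Orlicz functionals, and power sums appear only when the problem has to be a single linear problem.

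Symmetry served to turn one nonzero interaction into many. Without it there are intermediate cases, and the same lemmas determine the exponent of $q$ up to absolute constants.

**Theorem 10** *Let $F$ satisfy **(R)**, without being necessarily symmetric, and let $\nu=\max_{\mathbf x}\nu(\mathbf x)$ and $q\ge2$. The worst-case number of calls needed on hypergraphs of transversals of $[k]\times[q]$ is at least $\frac12q^{\nu/200}$ and at most $q^{4\nu+3}\lceil k\log_2q\rceil$.*

**Proof:** The lower bound is Lemma 9, and is trivial for $\nu=0$. For the upper bound, take a maximal family of disjoint quadruples whose interactions are not identically zero. By analyticity it has at most $\nu$ members. Let $D$ be their union, or let $D=[k]$ if fewer than four slots lie outside that union. Try all $q^{|D|}$ choices of elements in the slots of $D$. Adding a large constant to their coefficients restricts the oracle to the feasible sets containing them, if there are any. All interactions among the remaining variables vanish, so Proposition 4 and Lemma 5 apply to each choice. If $D=[k]$, one call per choice suffices. ▮

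Analyticity can be dropped for objectives that behave like averages.

**Theorem 11** *Let the functions $F_k$ on $I^k$ be symmetric and $C^2$, with positive partial derivatives. Suppose that $F_{rk}(\mathbf x,\dots,\mathbf x)=F_k(\mathbf x)$ for all $r$ and $k$. If every $F_k$ with $k\ge4$ has property **(LS)**, then the bound of Theorem 1(a) holds for all of them. If some $F_{k_0}$ with $k_0\ge4$ does not, then for every multiple $k$ of $k_0$ and every $n\ge2k$, some weights require $\frac12\binom nk^{1/(800k_0)}$ calls.*

**Proof:** The first assertion follows from Lemma 5 as before. For the second, Proposition 4 gives a point $\mathbf x$ at which $F_{k_0}$ has a nonzero interaction. By symmetry and the chain rule, $r$-fold repetition divides first derivatives by $r$, and divides mixed derivatives in copies of distinct variables by $r^2$. So the corresponding $h_{ij}$ are unchanged, and $\nu(\mathbf x,\dots,\mathbf x)\ge r=k/k_0$. Apply Lemma 9 as in the proof of Theorem 1. ▮

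On the other hand, "analytic" cannot be replaced by "$C^\infty$" in Theorem 2. Let $g$ be a nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,1/3]$. For $\mathbf x\ne0$, let $F_k(\mathbf x)$ be the solution $t>0$ of

$$\sum_i\frac{x_i}t+\sum_{i<j}g\Big(\frac{x_i}t\Big)g\Big(\frac{x_j}t\Big)=1.$$

This objective satisfies all the other hypotheses. To test whether a level $t$ can be reached, first maximize $\mathbf w(S)$. If the maximum is at least $t$, we are done. Otherwise a feasible set reaching $t$ has exactly two weights above $t/3$, and one call for each possible pair settles the question. Thus $O(n^3)$ calls suffice. Yet the objective is not of the form (4). The vectors $(1/j,\dots,1/j)$ and $(1-l/j,1/j,\dots,1/j)$ with coordinate sum 1 and $j\ge3$ would force $\varphi(u)=u$, whereas $F_2(\frac12,\frac12)>1$.

In this example a bounded number of exceptional elements are guessed, and the rest are added. Locally, something similar is always true. Fix $k$, let $F$ be $C^2$ with positive partial derivatives on some open set, and suppose that $O(q^d)$ calls suffice as $q\to\infty$. By Lemma 9, $\nu(\mathbf x)\le200d$ on that set. So at each point, all interactions outside some set of at most $800d$ variables vanish. We have not turned this into a global classification of $C^\infty$ objectives. Nor do our theorems classify nondifferentiable objectives such as ordered weighted sums.

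The results concern exact optimization in the worst case over hypergraphs. The hard instances use weights that differ very little within each slot, so they do not rule out good approximations. Particular hypergraphs can also be much easier: on the bases of a matroid, the greedy algorithm is optimal for every symmetric increasing objective. Finally, the upper bounds count calls, and the running time depends in addition on how $\varphi_t$ is evaluated and how the levels are searched. Theorem 3 shows that bipartite vertex covers are rich enough to exhibit the hardness. We do not know whether the same is true of assignments.
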